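# Optimal Agnostic Guarantees for Gradient Descent on Convex Losses via Signed Soft Margins

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the classification error of halfspaces trained on a convex surrogate loss when the features are log-concave and the labels are arbitrary. Let $\mathsf{OPT}$ be the error of the best halfspace. For every isotropic log-concave distribution, plain gradient descent on the logistic loss reaches error $O(\mathsf{OPT}\log(1/\mathsf{OPT}))+\varepsilon$ from $\tilde O(d/\varepsilon^{3/2})$ samples. Online stochastic gradient descent reaches the same error for every convex, decreasing, Lipschitz, calibrated loss. The best previous bound for this class of distributions was $\tilde O(\mathsf{OPT}^{1/2})$. A refined form of our bound is tight up to constants for each isotropic log-concave marginal and each such loss. We also treat halfspaces with an intercept. The proofs use a signed, vector-valued version of the soft margin.

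## 1 Introduction

Let $\mathcal D$ be a distribution over $(x,y)\in\mathbb R^d\times\{\pm1\}$ with marginal $\mathcal D_x$. For a convex loss $\ell$, put

$$
\mathrm{err}(w)=\mathbb P\big(\operatorname{sgn}(w^\top x)\ne y\big),\qquad
\mathsf{OPT}=\min_{\|w\|=1}\mathrm{err}(w),\qquad
F(w)=\mathbb E\,\ell(yw^\top x).
$$

We ask how the error of the halfspace obtained by gradient descent on $F$, or on its empirical version, compares with $\mathsf{OPT}$.

Frei, Cao and Gu (2021a) studied this question through the soft margin $\phi(\gamma)=\mathbb P(|\bar v^\top x|\le\gamma)$ of an optimal unit vector $\bar v$. For the logistic loss and sub-exponential marginals, their main theorem gives error of order

$$
\inf_{\gamma>0}\big\{\phi(\gamma)+\tilde O(\mathsf{OPT}/\gamma)\big\}+\varepsilon. \tag{1.1}
$$

This is $\tilde O(\mathsf{OPT}^{1/2})+\varepsilon$ for isotropic log-concave marginals. They asked whether the gap to the nearly linear lower bounds of Diakonikolas et al. (2020) could be closed.

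Ji et al. (2022) showed that the square root is necessary for certain marginals that are not log-concave. They also proved a bound of $\tilde O(\mathsf{OPT})$ for logistic regression when all two-dimensional marginal densities are Lipschitz in the angle. A log-concave distribution need not have this property: the uniform distribution on a cube does not. The rate for the log-concave class therefore remained open.

Our starting point is the vector

$$
M_{\bar w}(\gamma)=\mathbb E\big[\operatorname{sgn}(\bar w^\top x)\,x\,\mathbb 1(|\bar w^\top x|\le\gamma)\big],
$$

which we call the *signed soft margin*. Suppose that it always lies in a cone of fixed aperture around $\bar w$, and that two halfspaces disagree with probability at least proportional to their angle. Theorem 5.2 then replaces (1.1) by

$$
\mathrm{err}(w)\le\mathsf{OPT}+2\phi\Big(O\big(\Lambda(\mathsf{OPT})+\|\nabla F(w)\|\big)\Big)\qquad\text{for all }w\in\mathbb R^d. \tag{1.2}
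$$

Here $\Lambda(\nu)$ is the largest absolute first moment that a unit projection of $x$ can have on an event of probability $\nu$. For log-concave isotropic $x$ it is $O(\nu\log(e/\nu))$. Our results are as follows.

1. **Log-concave distributions.** Every isotropic log-concave marginal satisfies the hypotheses of (1.2) with absolute constants. Gradient descent reaches error $O(\Lambda(\mathsf{OPT}))+\varepsilon$ without projection, early stopping or knowledge of $\mathsf{OPT}$ (Corollary 5.3).
2. **Optimality for each marginal.** For each isotropic log-concave marginal with $d\ge2$, some labels with $\mathsf{OPT}\le\nu$ force every minimizer of $F$ to have error $\Omega(\Lambda(\nu))$ (Theorem 6.1).
3. **Halfspaces with an intercept.** For every log-concave marginal, minimizers of the surrogate risk over affine functions have error $O(\beta^{-1}\mathsf{OPT}\log(1/\mathsf{OPT}))$, where $\beta$ is the probability of the rarer label. The factor $\beta^{-1}$ is necessary (Theorem 5.4 and Proposition 6.4).
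4. **Necessity of the hypotheses.** Neither the cone condition nor the Lipschitz property of the loss can be dropped (Propositions 6.2 and 6.3).

**Table 1.** Classification error of logistic regression, with $\mathsf L=\log(1/\mathsf{OPT})$.

| Marginal | Previous upper bound | This paper | Lower bound |
|---|---|---|---|
| Isotropic log-concave, worst case | $\tilde O(\mathsf{OPT}^{1/2})$ (Frei et al., 2021a; Ji et al., 2022) | $O(\mathsf{OPT}\cdot\mathsf L)$ | $\Omega(\mathsf{OPT}\cdot\mathsf L)$ (Diakonikolas et al., 2020) |
| Gaussian | $O(\mathsf{OPT}\cdot\mathsf L)$ (Ji et al., 2022) | $O(\mathsf{OPT}\sqrt{\mathsf L})$ | $\Omega(\mathsf{OPT}\sqrt{\mathsf L})$ (Diakonikolas et al., 2020) |
| Any given isotropic log-concave law | as in the first row | $O(\Lambda(\mathsf{OPT}))$ | $\Omega(\Lambda(\mathsf{OPT}))$ (Theorem 6.1) |
| Log-concave, with intercept | $\tilde O(\mathsf{OPT}^{1/2})$, from (1.1) | $O(\mathsf{OPT}\cdot\mathsf L/\beta)$ | $\Omega(\mathsf{OPT}/\beta)$ for $\beta\gtrsim\mathsf{OPT}^{1/2}$ (Proposition 6.4) |

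Section 2 discusses earlier work, and Section 3 introduces signed soft margins. Section 4 shows that gradient descent makes the population gradient small. Section 5 turns this into bounds on the classification error, and Section 6 gives the lower bounds.

## 2 Related Work

Without assumptions on the marginal, agnostic learning of halfspaces is hard under standard average-case assumptions (Daniely, 2016), and minimizers of convex surrogates can have very large error (Ben-David et al., 2012). For isotropic log-concave marginals, error $O(\mathsf{OPT})+\varepsilon$ is achievable in polynomial time by localization (Awasthi, Balcan and Long, 2017) or by a nonconvex surrogate (Diakonikolas et al., 2020). Zheng (2026) obtains this guarantee for affine halfspaces. We do not improve on those algorithms, and Theorem 6.1 shows that surrogate risk minimization cannot match them in general. Our subject, like that of Frei et al. (2021a), is the performance of the standard convex method.

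The closest work is that of Ji et al. (2022). Under their Lipschitz condition, projected gradient descent on the logistic loss has error $O((1+C_\kappa)(\mathsf{OPT}\log(1/\mathsf{OPT})+\varepsilon))$ with $\tilde O(d/\varepsilon^4)$ samples, where $C_\kappa$ is an integral of angular Lipschitz constants. Without that condition they obtain error $O(\mathsf{OPT}\log(1/\mathsf{OPT})+\varepsilon)$ from a different algorithm, which adds a constrained perceptron phase. They split the logistic risk into a noise term, a disagreement term and an even remainder. Lemma 5.1 is an analogue of that splitting for gradients. The new step is to test the gradient in a direction where the remainder has a favorable sign, so that its size never has to be estimated.

Several other ideas have earlier sources.

- Talwar (2020) derives robustness of the hinge loss under a hard margin from first-order optimality conditions. Our $\Lambda$ is a population counterpart of his sum norm.
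- Lemma 4.1 is a perceptron-type estimate of the kind used by Frei, Cao and Gu (2021b).
- Theorem 4.3 is the Moreau envelope argument of Davis and Drusvyatskiy (2019).
- For affine halfspaces, Zheng (2026) conditions on a halfspace in which the two classes have comparable mass, and finds a disc of large density on the decision boundary. Steps 1 and 2 of Appendix B use the same devices.

### 2.1 Notation

A bar denotes a unit vector, with $\bar w=w/\|w\|$, and $\operatorname{sgn}(0)=1$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Subscripts indicate further dependence. We assume $\mathbb E\|x\|<\infty$, fix $\bar v$ with $\mathrm{err}(\bar v)=\mathsf{OPT}$, and write

$$
\phi(\gamma)=\mathbb P(|\bar v^\top x|\le\gamma),\qquad
\Delta=\Delta_w=\{\operatorname{sgn}(w^\top x)\ne\operatorname{sgn}(\bar v^\top x)\}.
$$

A loss $\ell:\mathbb R\to[0,\infty)$ is *admissible* if it is convex, nonincreasing, $1$-Lipschitz, and differentiable at $0$ with

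$$a:=-\ell'(0)>0.$$

For convex losses the last condition is classification calibration (Bartlett, Jordan and McAuliffe, 2006). Any Lipschitz constant can be scaled to $1$. The logistic loss has $a=1/2$ and the hinge loss has $a=1$.

Let $\psi$ be minus the right derivative of $\ell$. It is nonincreasing, takes values in $[0,1]$, and tends to $0$ at $+\infty$. We write $\nabla F(w)$ for the subgradient of least norm. If $\ell$ is differentiable or $w^\top x$ has no atoms, then

$$\nabla F(w)=-\mathbb E[\psi(yw^\top x)\,yx].$$

We use three standard facts about distributions with log-concave densities. Isotropic means mean zero and identity covariance.

- **(L1)** Marginals of log-concave functions are log-concave. Conditioning on a convex set preserves log-concavity. For convex $A_0,A_1$ and $\lambda\in[0,1]$, we have $\mathbb P((1-\lambda)A_0+\lambda A_1)\ge\min\{\mathbb P(A_0),\mathbb P(A_1)\}$ (Prékopa, 1973).
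- **(L2)** An isotropic log-concave density in dimension at most $3$ is at least $c$ on the centered ball of radius $c$, and at most $Ce^{-c\|z\|}$ at every point $z$ (Lovász and Vempala, 2007; Klivans, Long and Tang, 2009).
- **(L3)** If $h$ is an affine function of a log-concave vector and $\mathbb Eh^2=1$, then $\mathbb P(|h|\le s)\le Cs$ and $\mathbb P(|h|\ge s)\le Ce^{-cs}$.

Fact (L3) follows from (L2) in dimension one. For the first bound, note that if $h$ has standard deviation $0<\sigma<1/2$, then its density on $[-1/2,1/2]$ is at most $C\sigma^{-1}e^{-c/\sigma}\le C$.

## 3 Signed Soft Margins

The soft margin records the mass of a band around a hyperplane. The signed soft margin $M_{\bar w}(\gamma)$ records the difference between the first moments of the two halves of the band. Its component along $\bar w$ is $\mathbb E[|\bar w^\top x|\mathbb 1(|\bar w^\top x|\le\gamma)]\ge0$.

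**Definition 3.1.** Let $K\ge1$ and $\rho\in(0,1/2]$. The marginal $\mathcal D_x$ is *$K$-balanced* if

$$\|M_{\bar w}(\gamma)\|\le K\,\bar w^\top M_{\bar w}(\gamma)\qquad\text{for all }\bar w\text{ and }\gamma>0.$$

It is *$\rho$-separating* if $\mathbb P(\operatorname{sgn}(\bar w^\top x)\ne\operatorname{sgn}(\bar u^\top x))\ge\rho\|\bar w-\bar u\|$ for all $\bar w,\bar u$.

Both properties pass to arbitrary mixtures with the same constants.

**Definition 3.2.** The *tail function* of $\mathcal D_x$ is

$$\Lambda(\nu)=\sup\big\{\mathbb E[|\bar u^\top x|\,q(x)]:\ \|\bar u\|=1,\ 0\le q\le1,\ \mathbb Eq(x)\le\nu\big\}.$$

Thus $\mathbb E[|u^\top x|\mathbb 1_{\mathcal E}]\le\|u\|\Lambda(\nu)$ for every event $\mathcal E$ of probability at most $\nu$. Truncation gives

$$\Lambda(\nu)\le R\nu+\sup_{\bar u}\int_R^\infty\mathbb P(|\bar u^\top x|>r)\,dr\qquad\text{for all }R>0.$$

Hence $\Lambda(\nu)$ is $O(\nu)$ for bounded marginals, $O(\nu\sqrt{\log(e/\nu)})$ for sub-Gaussian ones and $O(\nu\log(e/\nu))$ for sub-exponential ones.

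We will also need a bound in the opposite direction. If $\mathbb P(|Z|\le\gamma)\le2U\gamma$ for all $\gamma$, and $q$ is a random variable in $[0,1]$, then

$$
\mathbb E[|Z|q]\ge\int_0^\infty(\mathbb Eq-2U\gamma)_+\,d\gamma=\frac{(\mathbb Eq)^2}{4U}. \tag{3.1}
$$

**Example 3.3 (Rotationally invariant distributions).** If $\mathcal D_x$ has a rotationally invariant density, it is $1$-balanced and $(1/\pi)$-separating.

*Proof.* By symmetry $M_{\bar w}(\gamma)$ is parallel to $\bar w$. Two halfspaces disagree with probability equal to their angle divided by $\pi$. ∎

A log-concave density may be discontinuous. Balance, however, involves only its integrals along parallel lines, and these vary regularly. Call a pair $(Z,W)$ *$\kappa$-regular*, for $\kappa\in(0,1]$, if it has a log-concave density $p$ with $p\ge\kappa$ on $[-\kappa,\kappa]^2$ and $p(\zeta)\le\kappa^{-1}e^{-\kappa\|\zeta\|}$ on $\mathbb R^2$.

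**Lemma 3.4.** If $(Z,W)$ is $\kappa$-regular and $h\in\{1,W\}$, then for all $\gamma>0$,

$$\big|\mathbb E[\operatorname{sgn}(Z)\,h\,\mathbb 1(|Z|\le\gamma)]\big|\le C_\kappa\,\mathbb E[|Z|\mathbb 1(|Z|\le\gamma)].$$

*Proof.* It suffices to treat $h=j(W)$, where $j(s)$ is one of $1$, $\max(s,0)$ and $\max(-s,0)$. Each of these functions is log-concave. By (L1), so is

$$m(z)=\int j(s)\,p(z,s)\,ds.$$

Regularity gives $c_\kappa\le m\le C_\kappa$ on $[-\kappa,\kappa]$. The concave function $\log m$ is therefore bounded on this interval, and so it is $C_\kappa$-Lipschitz on $[-\kappa/2,\kappa/2]$. The same then holds for $m$.

The left side of the claim equals $|\int_0^\gamma(m(z)-m(-z))\,dz|$. It is at most $C_\kappa\gamma^2$ for $\gamma\le\kappa/2$, and at most $\mathbb Ej(W)\le C_\kappa$ for all $\gamma$. The expectation on the right side is at least $2\kappa^2\min(\gamma,\kappa)^2$. ∎

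**Example 3.5 (Isotropic log-concave distributions).** Every isotropic log-concave marginal is $C$-balanced and $c$-separating. It satisfies $\phi(\gamma)\le C\gamma$ and $c\nu\le\Lambda(\nu)\le C\nu\log(e/\nu)$ for $\nu\le1$. Moreover, for all unit vectors $\bar w_1,\bar w_2,\bar u$,

$$
\begin{aligned}
\mathbb P(\bar w_1^\top x<0<\bar w_2^\top x)&\ge c\|\bar w_1-\bar w_2\|,\\
\mathbb E\big[(1+|\bar u^\top x|)\,\mathbb 1(\operatorname{sgn}\bar w_1^\top x\ne\operatorname{sgn}\bar w_2^\top x)\big]&\le C\|\bar w_1-\bar w_2\|.
\end{aligned}\tag{3.2}
$$

*Proof.* For $\bar u\perp\bar w$, the pair $(\bar w^\top x,\bar u^\top x)$ is $c$-regular by (L1) and (L2). Lemma 3.4 gives $|\bar u^\top M_{\bar w}(\gamma)|\le C\bar w^\top M_{\bar w}(\gamma)$, which proves balance.

For (3.2), project onto the span of the vectors involved and integrate the two bounds of (L2) over the wedges between the hyperplanes. The first line of (3.2) gives separation. The upper bounds on $\phi$ and $\Lambda$ follow from (L3). Taking $q\equiv\nu$ gives $\Lambda(\nu)\ge\nu\,\mathbb E|\bar u^\top x|\ge c\nu$. ∎

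## 4 Gradient Descent Finds Points with Small Population Gradient

Our error bounds are stated in terms of

$$\xi(w):=a^{-1}\big(\|\nabla F(w)\|+2\Lambda(\mathsf{OPT})\big).$$

We begin with an estimate that needs no assumption on the marginal.

**Lemma 4.1.** For every admissible loss and every $w$,

$$\mathbb E[\psi(yw^\top x)\,|\bar v^\top x|]\le a\,\xi(w).$$

Consequently,

$$
\mathbb E[|\bar v^\top x|\,\mathbb 1(w\text{ errs})]\le\xi(w),\qquad
\mathrm{err}(w)\le\inf_{\gamma>0}\{\phi(\gamma)+\xi(w)/\gamma\}. \tag{4.1}
$$

*Proof.* Put $z=y\bar v^\top x$. The one-sided derivative of $F$ in the direction $\bar v$ satisfies

$$
\|\nabla F(w)\|\ge-F'(w;\bar v)\ge\mathbb E[\psi(yw^\top x)|z|\mathbb 1(z>0)]-\mathbb E[|z|\mathbb 1(z<0)].
$$

Since $\mathbb P(z<0)\le\mathsf{OPT}$, the right side is at least $\mathbb E[\psi(yw^\top x)|z|]-2\Lambda(\mathsf{OPT})$. When $w$ errs, $\psi(yw^\top x)\ge a$, which gives the first part of (4.1). Splitting according to whether $|z|\le\gamma$ gives the second. ∎

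Let $\hat F$ be the empirical risk on $n$ independent samples, and let $\hat\Sigma=n^{-1}\sum_ix_ix_i^\top$. Gradient descent is the iteration $w_0=0$, $w_{t+1}=w_t-\eta\nabla\hat F(w_t)$.

**Theorem 4.2.** Suppose that $\mathbb E\exp(|\bar u^\top x|/B)\le2$ for all $\bar u$, and that $\phi(\gamma)\le2U\gamma$ for all $\gamma$. Let $\ell$ be admissible with $H$-Lipschitz derivative, and let $\varepsilon,\delta\in(0,1/2)$. There is

$$n_0=\tilde O_{B,U}\big((d+\log(1/\delta))\,\varepsilon^{-3/2}\big)$$

such that for $n\ge n_0$, with probability at least $1-\delta$,

$$\|\nabla F(w)\|\le2\|\nabla\hat F(w)\|+2\Lambda(\mathsf{OPT})+\varepsilon\qquad\text{for all }w\in\mathbb R^d.$$

On this event, if $\eta\le1/(H\|\hat\Sigma\|)$, then $\|\nabla F(w_t)\|\le2\Lambda(\mathsf{OPT})+2\varepsilon$ for all $t\ge8\ell(0)/(\eta\varepsilon^2)$.

The proof is in Appendix A. For nonsmooth losses we use online stochastic gradient descent (SGD). It starts at $w_0=0$, draws a fresh sample at each step, and sets $w_{t+1}=w_t+\eta\,\psi(y_tw_t^\top x_t)y_tx_t$.

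**Theorem 4.3.** Let $\ell$ be admissible and $\mathbb E\|x\|^2\le B_X^2$. Run online SGD with $\eta=\varepsilon^2/B_X^2$ for $T\ge2\ell(0)B_X^2/\varepsilon^4$ steps, and let $\hat w$ be chosen uniformly from $w_0,\dots,w_{T-1}$. There is a random vector $w'$ with

$$\|\nabla F(w')\|\le\|\hat w-w'\|,\qquad\mathbb E\|\hat w-w'\|^2\le\varepsilon^2.$$

*Proof.* Let $w_t'$ minimize $F(u)+\frac12\|u-w_t\|^2$, and let $\Phi_t$ be the minimum value. Then $w_t-w_t'\in\partial F(w_t')$, which gives the first claim.

The conditional mean $s_t$ of the stochastic subgradient lies in $\partial F(w_t)$. Monotonicity of $\partial F$ gives $s_t^\top(w_t-w_t')\ge\|w_t-w_t'\|^2$. Using $u=w_t'$ to bound $\Phi_{t+1}$, we obtain

$$\mathbb E[\Phi_{t+1}\mid w_t]\le\Phi_t-\eta\|w_t-w_t'\|^2+\eta^2B_X^2/2.$$

Sum over $t$ and use $\Phi_T\ge0$ and $\Phi_0\le\ell(0)$. ∎

## 5 Gradient Descent Finds Halfspaces with Nearly Linear Error

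### 5.1 Balanced Distributions

The bound (4.1) has the same form as (1.1). It loses a square root because the noise is charged along the unit vector $\bar v$, even when $\bar w$ is already close to $\bar v$. We will instead test the gradient against a vector of length $O(\|\bar w-\bar v\|)$. The next lemma says which test vectors are allowed.

**Lemma 5.1.** Let $\ell$ be admissible, and suppose that $f=w^\top x$ has no atoms. Put $\omega=\psi(|f|)+\psi(-|f|)\in[a,2]$.

(a) We have $-\nabla F(w)=M-N$, where

$$
M=\mathbb E[\psi(|f|)\operatorname{sgn}(f)\,x],\qquad
N=\mathbb E[\omega\operatorname{sgn}(f)\,x\,\mathbb 1(w\text{ errs})]. \tag{5.1}
$$

Moreover, $M=\int_0^1M_{\bar w}(\gamma_s)\,ds$ for some numbers $\gamma_s\ge0$.

(b) Let $u=\mu\bar v-\lambda\bar w$ with $\mu,\lambda\ge0$. If $u^\top M_{\bar w}(\gamma)\ge0$ for all $\gamma>0$, then

$$\mathbb E\big[(\mu|\bar v^\top x|+\lambda|\bar w^\top x|)\,\mathbb 1_\Delta\big]\le\|u\|\,\xi(w).$$

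*Proof.* (a) Checking the two values of $y$ shows that

$$y\psi(yf)=\operatorname{sgn}(f)\psi(|f|)-\omega\operatorname{sgn}(f)\,\mathbb 1(y\ne\operatorname{sgn}f).$$

Multiply by $x$ and take expectations. Next write $\psi(|f|)=\int_0^1\mathbb 1(\psi(|f|)>s)\,ds$. Since $\psi$ decreases to zero, for $s>0$ the event $\{\psi(|f|)>s\}$ agrees almost surely with a band $\{|\bar w^\top x|\le\gamma_s\}$. This gives the formula for $M$.

(b) By (a), $u^\top M\ge0$. Hence

$$\|u\|\|\nabla F(w)\|\ge-u^\top N=\mathbb E[\omega\,yu^\top x\,\mathbb 1(w\text{ errs})].$$

Let $\mathcal E$ be the event that $\bar v$ errs. Then $w$ errs exactly on $(\Delta\setminus\mathcal E)\cup(\mathcal E\setminus\Delta)$. On $\Delta$ we have $|u^\top x|=\mu|\bar v^\top x|+\lambda|\bar w^\top x|$, and on $\Delta\setminus\mathcal E$ this equals $yu^\top x$. The last expectation is therefore at least

$$
a\,\mathbb E[|u^\top x|\mathbb 1_{\Delta\setminus\mathcal E}]-2\,\mathbb E[|u^\top x|\mathbb 1_{\mathcal E\setminus\Delta}]
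\ge a\,\mathbb E[|u^\top x|\mathbb 1_\Delta]-2\,\mathbb E[|u^\top x|\mathbb 1_{\mathcal E}].
$$

Finally, $\mathbb E[|u^\top x|\mathbb 1_{\mathcal E}]\le\|u\|\Lambda(\mathsf{OPT})$. ∎

**Theorem 5.2.** Suppose that $\mathcal D_x$ is $K$-balanced and $\rho$-separating, and gives probability zero to every affine hyperplane. For every admissible loss and every $w\in\mathbb R^d$,

$$
\mathrm{err}(w)\le\mathsf{OPT}+2\phi\left(\frac{4K}{a\rho}\Big(\|\nabla F(w)\|+2\Lambda(\mathsf{OPT})\Big)\right).
$$

*Proof.* Write $\xi=\xi(w)$. If $w=0$, Lemma 4.1 gives $\mathbb E|\bar v^\top x|\le\xi$. Since $4K/\rho\ge8$, Markov's inequality shows that the claimed bound exceeds $1$.

Now let $w\ne0$ and $\theta=\|\bar w-\bar v\|$. We claim that

$$\mathbb E[|\bar v^\top x|\mathbb 1_\Delta]\le2K\theta\xi. \tag{5.2}$$

Suppose first that $K\theta>1$. On $\Delta$ either $w$ or $\bar v$ errs. By (4.1), the left side is at most $\xi+\Lambda(\mathsf{OPT})\le2\xi$, and (5.2) holds.

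If $K\theta\le1$, take

$$u=\bar v-(1-K\theta)\bar w=(\bar v-\bar w)+K\theta\,\bar w.$$

Then $\|u\|\le2K\theta$, and balance gives

$$u^\top M_{\bar w}(\gamma)\ge-\theta\|M_{\bar w}(\gamma)\|+K\theta\,\bar w^\top M_{\bar w}(\gamma)\ge0.$$

Lemma 5.1(b) yields (5.2).

Separation gives $\theta\le\mathbb P(\Delta)/\rho$. For every $\gamma>4K\xi/\rho$ we conclude that

$$
\mathbb P(\Delta)\le\phi(\gamma)+\gamma^{-1}\mathbb E[|\bar v^\top x|\mathbb 1_\Delta]\le\phi(\gamma)+\tfrac12\mathbb P(\Delta).
$$

The theorem follows because $\phi$ is right-continuous and $\mathrm{err}(w)\le\mathsf{OPT}+\mathbb P(\Delta)$. ∎

At a minimizer of $F$, the loss enters this bound only through $a$. In the bounds of Frei et al. (2021a), a slowly decaying loss worsens the exponent of $\mathsf{OPT}$. Here the rate of decay plays no role.

### 5.2 Log-Concave Distributions

**Corollary 5.3.** Let $\mathcal D_x$ be isotropic log-concave, let $\ell$ be admissible, and let $\varepsilon,\delta\in(0,1/2)$.

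1. Every $w\in\mathbb R^d$ satisfies
$$\mathrm{err}(w)\le Ca^{-1}\big(\Lambda(\mathsf{OPT})+\|\nabla F(w)\|\big).$$
2. Suppose that $\ell'$ is $H$-Lipschitz and $\eta\le1/(H\|\hat\Sigma\|)$. Then $\tilde O_\ell((d+\log(1/\delta))\varepsilon^{-3/2})$ samples suffice for gradient descent to satisfy, with probability at least $1-\delta$,
$$\mathrm{err}(w_t)\le Ca^{-1}\Lambda(\mathsf{OPT})+\varepsilon\qquad\text{for all }t\ge C_\ell\,\eta^{-1}\varepsilon^{-2}.$$
3. Without smoothness, online SGD with $\eta=c_\ell\varepsilon^2/d$ and $T\ge C_\ell\,d\,\varepsilon^{-4}$ satisfies
$$\mathbb E\,\mathrm{err}(\hat w)\le Ca^{-1}\Lambda(\mathsf{OPT})+\varepsilon.$$

In all three statements $\Lambda(\mathsf{OPT})\le C\,\mathsf{OPT}\log(e/\mathsf{OPT})$. For the Gaussian, $\Lambda(\mathsf{OPT})\le C\,\mathsf{OPT}\sqrt{\log(e/\mathsf{OPT})}$.

*Proof.* Part 1 follows from Theorem 5.2 and Example 3.5. Part 2 follows from part 1 and Theorem 4.2, applied with accuracy $ca\varepsilon$.

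For part 3, let $w'$ be as in Theorem 4.3, and put $D=\|\hat w-w'\|$. Since $\psi$ is continuous at $0$, there is $s>0$, depending only on $\ell$, with $\psi(s)\ge a/2$.

If $\|w'\|\ge s/2$, then part 1 and (3.2) give $\mathrm{err}(\hat w)\le C\xi(w')+CD/s$. This bound is trivial when $\hat w=0$.

If $\|w'\|<s/2$, then $\mathbb P(|w'^\top x|\le s)\ge3/4$. Lemma 4.1 and (3.1) give $\xi(w')\ge c$, so $\mathrm{err}(\hat w)\le1\le C\xi(w')$.

In both cases $\mathrm{err}(\hat w)\le Ca^{-1}\Lambda(\mathsf{OPT})+C_\ell D$. Apply Theorem 4.3 with $B_X^2=d$ and accuracy $\varepsilon/C_\ell$. ∎

Minimizers of $F$ transform equivariantly under invertible linear maps of $x$. They therefore have error $O(a^{-1}\mathsf{OPT}\log(e/\mathsf{OPT}))$ under every centered log-concave distribution, whatever its covariance.

### 5.3 Halfspaces with an Intercept

To include an intercept, take $x=(x',1)$. Then $\mathsf{OPT}$ is the best error of an affine halfspace in $x'$. The decision boundary can now lie near the edge of the support, where the density changes quickly, so balance has to be established in local coordinates.

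**Theorem 5.4.** Let $x=(x',1)$ with $x'$ isotropic log-concave, and let $\beta=\min\{\mathbb P(y=1),\mathbb P(y=-1)\}>0$. For every admissible loss and every $w$,

$$
\mathrm{err}(w)\le\frac{C}{a\beta}\Big(\mathsf{OPT}\log\frac{e}{\mathsf{OPT}}+\|\nabla F(w)\|\Big).
$$

The proof is in Appendix B. By (L3), the vector $(x',1)$ satisfies the hypotheses of Theorem 4.2. Gradient descent on the logistic loss therefore reaches error $O(\beta^{-1}\mathsf{OPT}\log(e/\mathsf{OPT}))+\varepsilon$ from $\tilde O(d(\beta\varepsilon)^{-3/2})$ samples. By affine invariance, the bound for minimizers of $F$ holds for log-concave $x'$ with arbitrary mean and covariance.

## 6 Lower Bounds

Diakonikolas et al. (2020) proved lower bounds for particular marginals by flipping labels far from the origin. Balance lets us carry this out for every isotropic log-concave marginal.

**Theorem 6.1.** Let $\mathcal D_x$ be isotropic log-concave with $d\ge2$, let $\ell$ be admissible, and let $\nu\in(0,1/2]$. There are labels with $\mathsf{OPT}\le\nu$ for which $F$ has a minimizer and

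$$\mathrm{err}(w)\ge ca^2\Lambda(\nu)-C\|\nabla F(w)\|\qquad\text{for all }w.$$

Together with Corollary 5.3, this shows that the worst error of a surrogate minimizer, over labels with $\mathsf{OPT}\le\nu$, is $\Theta_a(\Lambda(\nu))$.

*Proof.* Let $K$ be the balance constant of Example 3.5, and put $m=\lceil16\pi K/a\rceil$. Choose $\bar u$ and $q_0$ as in Definition 3.2 with $\mathbb E[|\bar u^\top x|q_0]\ge\Lambda(\nu)/2$. Let $x_V$ be the projection of $x$ onto a plane $V$ containing $\bar u$. Divide $V$ into $m$ equal sectors. For one of them, the restriction $q$ of $q_0$ to that sector satisfies

$$J:=\mathbb E[\|x_V\|q]\ge\Lambda(\nu)/(2m).$$

Choose an orthonormal basis $e_1,e_2$ of $V$ in which this sector consists of the polar angles in $[0,2\pi/m)$. On the sector,

$$e_1^\top x\ge\|x_V\|/2,\qquad0\le e_2^\top x\le2\pi\|x_V\|/m.$$

Let $y$ be $\operatorname{sgn}(e_2^\top x)$, flipped with probability $q(x)$. Then $\mathsf{OPT}\le\nu$.

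No label in $\{e_2^\top x<0\}$ is flipped. Hence $\mathrm{err}(0)\ge c$, which proves the claim for $w=0$ because $\Lambda\le1$. For $w\ne0$, put $\theta=\|\bar w-e_2\|$. By (3.2),

$$\mathrm{err}(w)\ge c\theta. \tag{6.1}$$

Also $\mathrm{err}(e_2)=\mathbb Eq>0$. Thus every direction has positive error. Since $F(w)\ge a\,\mathbb E\max(0,-yw^\top x)$, the risk is coercive and has a minimizer.

By Lemma 5.1(a) and balance, $\|M\|\le K\bar w^\top M$. Since $N=M+\nabla F(w)$,

$$\|N\|\le K\bar w^\top N+(K+1)\|\nabla F(w)\|. \tag{6.2}$$

Let $\Delta'$ be the region where $w$ and $e_2$ disagree. Outside $\Delta'$, the vector $w$ errs exactly when the label is flipped, and then $\operatorname{sgn}(w^\top x)=1$. Using (3.2) and $\mathbb E|(\bar w-e_2)^\top x|\le\theta$, we get

$$
\begin{aligned}
e_1^\top N&\ge a\,\mathbb E[(e_1^\top x)q]-3\,\mathbb E[|e_1^\top x|\mathbb 1_{\Delta'}]\ge aJ/2-C\theta,\\
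\bar w^\top N&\le2\,\mathbb E[|\bar w^\top x|\mathbb 1_{\Delta'}]+2\,\mathbb E[|\bar w^\top x|q]\le C\theta+4\pi J/m.
\end{aligned}
$$

Substitute these into (6.2). By the choice of $m$, we obtain $aJ/4\le C\theta+C\|\nabla F(w)\|$. Since $J\ge ca\Lambda(\nu)$, the theorem follows from (6.1). ∎

We next show that balance is necessary for a constant-factor guarantee. Consider the admissible loss

$$\ell_0(z)=\tfrac12\max(0,1-z)+\tfrac12\max(0,-1-z).$$

**Proposition 6.2.** Suppose that $\|x\|\le B$ almost surely, and that every unit projection of $x$ has density at most $U$. Suppose that, for every choice of labels, every minimizer of the $\ell_0$-risk has error at most $A\cdot\mathsf{OPT}$. Then $\mathcal D_x$ is $4UBA$-balanced.

*Proof.* Fix $\bar w$ and $\gamma>0$, and put

$$z=\mathbb E[\operatorname{sgn}(\bar w^\top x)\,x\,\mathbb 1(|\bar w^\top x|>\gamma)].$$

Let $\bar u$ maximize $z^\top u/\mathbb E|u^\top x|$ over unit vectors $u$. The maximum lies in $[0,1]$; call it $1-2\nu$. The function $u\mapsto(1-2\nu)\mathbb E|u^\top x|-z^\top u$ is nonnegative on $\mathbb R^d$ and vanishes at $\bar u$. Differentiating there gives

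$$z=(1-2\nu)\,\mathbb E[\operatorname{sgn}(\bar u^\top x)\,x].$$

Let $y$ be $\operatorname{sgn}(\bar u^\top x)$, flipped independently with probability $\nu$. Then $\mathbb E[yx]=z$ and $\mathsf{OPT}=\nu$.

For $\ell_0$ and $|f|\ne1$ we have $y\psi(yf)=\frac12(y-\operatorname{sgn}(f)\mathbb 1(|f|>1))$. Hence $\nabla F(\bar w/\gamma)=0$, and the hypothesis gives $\mathrm{err}(\bar w)\le A\nu$. Now

$$M_{\bar w}(\gamma)=\mathbb E[(\operatorname{sgn}(\bar w^\top x)-y)\,x],$$

so $\|M_{\bar w}(\gamma)\|\le2BA\nu$. Given $x$, every classifier errs with probability at least $\nu$. By (3.1),

$$\bar w^\top M_{\bar w}(\gamma)\ge2\nu\,\mathbb E|\bar w^\top x|\ge\nu/(2U).$$

Comparing the two bounds proves the claim. ∎

Together with Theorem 5.2, this gives a characterization. Among bounded, separating marginals with bounded projection densities, the balanced ones are exactly those on which every admissible loss gives a constant-factor approximation.

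The last two results are proved in Appendix C.

**Proposition 6.3 (Lipschitz losses are necessary).** Let $\ell$ satisfy all the conditions of admissibility, except that it is not Lipschitz. Let $\mathcal D_x$ be uniform on the disc of radius $2$ in $\mathbb R^2$. This marginal is isotropic log-concave and has $\Lambda(\nu)\le2\nu$. There are labels with $\mathsf{OPT}\le\nu$ whose surrogate minimizers $w_\nu$ satisfy $\mathrm{err}(w_\nu)/\nu\to\infty$ as $\nu\to0$.

**Proposition 6.4 (The factor $1/\beta$ is necessary).** Let $0<b\le1/16$ and $0<\nu\le b^2$. There are a log-concave distribution on $[0,1]$ and labels with $\mathsf{OPT}=\nu$ and $\beta=\Theta(b)$ such that every minimizer of the logistic or hinge risk over affine functions has error at least $c\nu/b$.

Taking $b=\sqrt\nu$ shows that, with an intercept and no control on the class probabilities, the exponent $1/2$ cannot be improved even for log-concave features.

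## 7 Conclusion and Future Work

Under an isotropic log-concave marginal in dimension at least two, the worst-case error of surrogate risk minimization is of order $\Lambda(\mathsf{OPT})$ for every admissible loss, and ordinary gradient methods attain it in polynomial time. The improvement over $\mathsf{OPT}^{1/2}$ comes from cancellation between the two halves of a band, which the signed soft margin measures.

We have not shown that the sample sizes in Corollary 5.3 are optimal for these algorithms. It would also be interesting to find a version of balance for multiclass logistic regression.

## Appendix A: Uniform Convergence of Gradients

We prove Theorem 4.2. Let $n\ge3$, and put

$$\alpha=\frac{d\log n+\log(1/\delta)}{n},\qquad Q(w)=\mathbb E\psi(yw^\top x).$$

Hats denote empirical averages.

**Lemma A.1.** With probability at least $1-\delta$, for all $w\in\mathbb R^d$,

$$\|\nabla\hat F(w)-\nabla F(w)\|\le CB\log n\,\big(\sqrt{\alpha Q(w)}+\alpha\big).$$

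*Proof.* Put $z=yx$. Intersections of at most two open or closed affine halfspaces form a class of VC dimension $O(d)$. By the relative Vapnik–Chervonenkis inequalities (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1), with probability at least $1-\delta/2$ every such set $A$ satisfies

$$|\hat{\mathbb P}(z\in A)-\mathbb P(z\in A)|\le C\big(\sqrt{\alpha\,\mathbb P(z\in A)}+\alpha\big). \tag{A.1}$$

Let $R=B\log(2n)$. For every $\bar u$ we have $\mathbb P(|\bar u^\top z|>R)\le1/n$ and $\mathbb E(|\bar u^\top z|-R)_+\le B/n$. By (A.1), at most $k=\min\{n,\lceil C\alpha n\rceil\}$ samples have $|\bar u^\top z_i|>R$.

For a fixed $\bar u$ and a fixed index set $I$ of size $k$, Markov's inequality gives

$$\mathbb P\Big(\sum_{i\in I}|\bar u^\top z_i|>Bs\Big)\le2^ke^{-s}.$$

Take a union bound over the at most $n^k$ index sets and over a $1/2$-net of the sphere of size at most $5^d$. The sum is a seminorm in $\bar u$, so its supremum over the sphere is at most twice its maximum over the net. With probability at least $1-\delta/2$, all these sums are therefore at most

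$$2B\big(k\log(2n)+d\log5+\log(2/\delta)\big).$$

On the intersection of the two events, $\hat{\mathbb E}(|\bar u^\top z|-R)_+\le CB\alpha\log n$ for all $\bar u$.

The quantity $\bar u^\top z$ differs from $\int_0^R[\mathbb 1(\bar u^\top z>r)-\mathbb 1(-\bar u^\top z>r)]\,dr$ by at most $(|\bar u^\top z|-R)_+$. Applying (A.1) under the integral, we find that for every halfspace $A$ and every $\bar u$,

$$\big|(\hat{\mathbb E}-\mathbb E)[\bar u^\top z\,\mathbb 1(z\in A)]\big|\le CB\log n\,\big(\sqrt{\alpha\,\mathbb P(z\in A)}+\alpha\big).$$

The same holds for $A=\emptyset$ and $A=\mathbb R^d$. Since $\psi$ is monotone, this covers the sets $A_s=\{z:\psi(w^\top z)>s\}$. Integrate over $s\in[0,1]$, and apply Jensen's inequality with $\int_0^1\mathbb P(z\in A_s)\,ds=Q(w)$. ∎

*Proof of Theorem 4.2.* Put $G=\|\nabla F(w)\|+2\Lambda(\mathsf{OPT})$. Lemma 4.1 and (3.1) give $Q(w)^2\le4UG$. By Lemma A.1,

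$$G\le\|\nabla\hat F(w)\|+2\Lambda(\mathsf{OPT})+C_{B,U}\log n\,\big(\sqrt\alpha\,G^{1/4}+\alpha\big).$$

Young's inequality in the form $sG^{1/4}\le G/4+s^{4/3}$ gives

$$G\le2\|\nabla\hat F(w)\|+4\Lambda(\mathsf{OPT})+C_{B,U}\big((\alpha\log^2n)^{2/3}+\alpha\log n\big).$$

For $n\ge n_0$ the last term is at most $\varepsilon$. This proves the first claim.

The function $\hat F$ is convex with $(1/\eta)$-Lipschitz gradient. Each step therefore decreases it by at least $\frac\eta2\|\nabla\hat F(w_t)\|^2$. The gradient step is also a nonexpansive map, so $\|w_{t+1}-w_t\|=\eta\|\nabla\hat F(w_t)\|$ is nonincreasing. Hence $\|\nabla\hat F(w_t)\|^2\le2\ell(0)/(\eta t)\le\varepsilon^2/4$, which proves the second claim. ∎

## Appendix B: Proof for Halfspaces with an Intercept

We prove Theorem 5.4. Here $\mathbb Exx^\top=I$. By (L3), $\phi(\gamma)\le C\gamma$ and $\Lambda(\nu)\le C\nu\log(e/\nu)$. The constant coordinate gives $\Lambda(\nu)\ge\nu$. It suffices to show that $\mathrm{err}(w)\le C\xi/\beta$, where $\xi=\xi(w)$.

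Let $c_0$ be a sufficiently small absolute constant. By (4.1), $\mathrm{err}(w)^2\le C\xi$, which settles the case $\mathrm{err}(w)\ge c_0\beta$. Assume from now on that $\mathrm{err}(w)<c_0\beta$.

Put $f=w^\top x$ and $g=\bar v^\top x$. Each value of $\operatorname{sgn}f$ has probability at least $\beta/2$, so $f$ is nonconstant and has no atoms. Also $\mathbb P(\Delta)\le\mathrm{err}(w)+\mathsf{OPT}\le2c_0\beta$. Negating $y$, $w$ and $\bar v$ if necessary, we may assume $\mathbb P(f>0)\le1/2$. Choose $s_0\in(0,\infty]$ so that

$$S=\{f>-s_0\}\qquad\text{has}\qquad\mathbb P(S)=2\,\mathbb P(f>0)\ge\beta.$$

Let $\mathbb P_S$ be the law conditioned on $S$. Under it, $x'$ is log-concave, $f$ has median zero, and $\mathbb P_S(\Delta)\le2c_0$.

**Step 1: Local coordinates.** Choose affine functions $Z_0,W_0$ of $x'$ that form an isotropic pair under $\mathbb P_S$, such that $f$ is a positive multiple of $Z_0-b$ for some $b$, and $g\in\operatorname{span}(1,Z_0,W_0)$. If $x'$ is one-dimensional, let $W_0$ be an independent standard Gaussian; its coefficient in $g$ is then zero.

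Since $b$ is a median of $Z_0$, we have $|b|\le1$. Suppose that $b\ge0$; the construction for $b<0$ is symmetric. By (L2), $\mathbb P_S(Z_0\ge b+c)\ge1/4$. By Markov's inequality, $\mathbb P_S(\|(Z_0,W_0)\|>4)\le1/8$. Thus there is a point $\zeta$ with $\|\zeta\|\le4$ and $\zeta_1\ge b+c$ at which the joint density is at least $c$.

The density is also at least $c$ on a disc of radius $c$ about the origin. Since $b/\zeta_1\le1-c$, log-concavity gives density at least $c$ on a disc of radius $c$ about $(b/\zeta_1)\zeta$. Define

$$(Z,W)=(Z_0,W_0)-(b/\zeta_1)\zeta.$$

This pair is $\kappa$-regular under $\mathbb P_S$ for an absolute constant $\kappa$, and $Z$ is a positive multiple of $f$. In particular $|Z|\ge\kappa$ outside $S$.

**Step 2: The two boundaries are close.** Write $g=\sigma Z+h$ with $h=h_0+h_1W$. Suppose that $\sigma\le0$. Then for all $z>0$ and all $s$, at least one of the points $(z,s)$ and $(-z,s)$ lies in $\Delta$. This gives $\mathbb P_S(\Delta)\ge2\kappa^3$, which is impossible for small $c_0$. We may therefore rescale $g$ by a positive factor so that $g=Z+h$.

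Put $\theta=|h_0|+|h_1|$. If $\theta=0$, then $\Delta$ is empty and $\mathrm{err}(w)=\mathsf{OPT}\le\xi$, so assume $\theta>0$. On the line $W=s$, the region $\Delta$ is the interval between $0$ and $-(h_0+h_1s)$. Hence

$$\mathbb P_S(\Delta)\ge\kappa\int_{-\kappa}^{\kappa}\min\{\kappa,|h_0+h_1s|\}\,ds\ge c\min\{1,\theta\}.$$

For small $c_0$ it follows that

$$\theta\le C\,\mathbb P_S(\Delta)\le Cc_0. \tag{B.1}$$

**Step 3: Balance in local coordinates.** We show that there is an absolute constant $K$, independent of $c_0$, such that under the original law

$$
\big|\mathbb E[\operatorname{sgn}(Z)\,h\,\mathbb 1(|Z|\le\gamma)]\big|\le K\theta\,\mathbb E[|Z|\mathbb 1(|Z|\le\gamma)]\qquad\text{for all }\gamma>0. \tag{B.2}
$$

For $\gamma\le\kappa$, the band lies in $S$ up to a null set, and (B.2) follows from Lemma 3.4 applied under $\mathbb P_S$.

For $\gamma>\kappa$, let $\mathcal B=\{|Z|\le\gamma\}$ and put

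$$m_Z=\mathbb E[|Z|\mid\mathcal B],\qquad m_W=\mathbb E[|W|\mid\mathcal B].$$

Regularity gives $\mathbb P(\mathcal B)\ge c\,\mathbb P(S)$ and $m_Z\ge\mathbb E[|Z|\mid|Z|\le\kappa]\ge c$. It is therefore enough to show that $m_W\le Cm_Z$, since then $\mathbb E[|h|\mid\mathcal B]\le\theta(1+m_W)\le C\theta m_Z$.

The law conditioned on $\mathcal B$ is log-concave. By Markov's inequality and (L3), the events $|Z|\le4m_Z$ and $|W|\ge c\,m_W$ each have conditional probability at least $3/4$. For one choice of sign, the convex set

$$A_1=\{|Z|\le4m_Z,\ \pm W\ge c\,m_W\}$$

therefore has probability at least $\mathbb P(\mathcal B)/4\ge c\,\mathbb P(S)$. The rectangle $A_0=\{|Z|\le\kappa/2,\ |W|\le\kappa\}$ also has probability at least $c\,\mathbb P(S)$.

Let $\lambda=\min\{1,\kappa/(8m_Z)\}$. By (L1), the set $(1-\lambda)A_0+\lambda A_1$ has probability at least $c\,\mathbb P(S)$. On this set $|Z|\le\kappa$ and $|W|\ge c\lambda m_W-\kappa$. Thus

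$$\mathbb P_S\big(|W|\ge c\lambda m_W-\kappa\big)\ge c.$$

Since $\mathbb E_S|W|\le C$, we obtain $m_W\le C/\lambda\le Cm_Z$. This proves (B.2).

**Step 4: The test vector.** By (B.1), we may take $c_0$ small enough that $K\theta\le1/2$. Define $u$ by

$$u^\top x=h+K\theta Z=g-(1-K\theta)Z.$$

This vector has the form required in Lemma 5.1(b), and (B.2) gives $u^\top M_{\bar w}(\gamma)\ge0$ for all $\gamma$. Hence

$$\mathbb E[|Z|\mathbb 1_\Delta]\le2\|u\|\xi. \tag{B.3}$$

Since $\mathbb E_S|u^\top x|\le C\theta$, Markov's inequality gives $\mathbb P(|u^\top x|\le2C\theta)\ge\beta/2$. By (L3), $\|u\|\le C\theta/\beta$.

For the left side of (B.3), use (3.1) under $\mathbb P_S$, the bound $|Z|\ge\kappa$ outside $S$, and then (B.1):

$$
\mathbb E[|Z|\mathbb 1_\Delta]\ge c\,\mathbb P(S)\,\mathbb P_S(\Delta)^2+\kappa\,\mathbb P(\Delta\setminus S)\ge c\,\mathbb P_S(\Delta)\,\mathbb P(\Delta)\ge c\,\theta\,\mathbb P(\Delta).
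$$

Dividing by $\theta$ gives $\mathbb P(\Delta)\le C\xi/\beta$. Since $\mathsf{OPT}\le\xi$, the theorem follows. ∎

## Appendix C: Remaining Proofs

In both constructions every direction has positive error, so minimizers exist as in the proof of Theorem 6.1.

*Proof of Proposition 6.3.* Let $y=\operatorname{sgn}(x_1)$, flipped with probability $\nu$ on the square $A=[1/2,1]^2$. Suppose that along some sequence $\nu\to0$ there are minimizers $w$ with $\mathrm{err}(w)=O(\nu)$. Put $r=\|w\|$, and let $\Delta'$ be the region where $w$ and $e_1$ disagree. Then $\mathbb P(\Delta')=O(\nu)$ and $\|\bar w-e_1\|=O(\nu)$. Let $\bar u\perp\bar w$ be the unit vector close to $e_2$. For small $\nu$, both $\bar w^\top x$ and $\bar u^\top x$ are at least $1/4$ on $A$.

The decomposition (5.1) remains valid because the support is bounded, and $\omega\ge\psi(-|w^\top x|)\ge a$. Stationarity and rotational symmetry give

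$$N=M=m(r)\,\bar w,\qquad m(r)=\mathbb E[\psi(r|x_1|)\,|x_1|].$$

The function $m$ is positive and nonincreasing. Since $z\psi(z)\le\ell(0)$ for $z\ge0$, we have $m(r)\le\ell(0)/r$.

The flipped labels give $\bar w^\top N\ge ca\nu$, so $r=O(1/\nu)$. On $\Delta'$ we then have $|w^\top x|\le2r\|\bar w-e_1\|=O(1)$. Thus $\omega=O(1)$ there, and $\Delta'$ contributes $O(\nu)$ to $N$. It follows that

$$0=\bar u^\top N\ge c\,\nu\,\psi(-r/4)-O(\nu).$$

Since $\ell$ is not Lipschitz, $\psi(-s)\to\infty$ as $s\to\infty$, and so $r=O(1)$. Then $\omega=O(1)$ on the whole disc and $\|N\|=O(\nu)$. But $\|N\|=m(r)$ stays bounded away from zero, a contradiction. ∎

*Proof of Proposition 6.4.* Let $x'$ have density

$$p(z)=\frac{\min\{z/(4b),1\}}{1-2b},\qquad0\le z\le1.$$

This density is log-concave and at most $2$. Let $y=\operatorname{sgn}(x'-b)$, flipped independently with probability $\nu$. Then $\mathsf{OPT}=\nu$ and $\beta=\Theta(b)$.

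Let $f$ be an affine minimizer. If its sign differs from $\operatorname{sgn}(x'-b)$ with probability at least $b/16$, then $\mathrm{err}(f)\ge cb\ge c\nu/b$. Otherwise $f=r(x'-b')$ with $r>0$ and $b'\in[b/2,2b]$, because each of $[b/2,b]$ and $[b,2b]$ has probability greater than $b/16$. In this case $M=N$ in (5.1).

Test this identity against the function $x'-b'$. Given $x'$, every classifier errs with probability at least $\nu$, so

$$
c\nu\le a\nu\,\mathbb E|x'-b'|\le\mathbb E[\psi(|f|)\,|x'-b'|]\le\frac4{r^2}\int_0^\infty z\psi(z)\,dz.
$$

The integral is finite for both losses. Hence $r\le C/\sqrt\nu$.

Testing against the constant function $1$ gives

$$2\,\mathrm{err}(f)\ge\int_0^\infty\psi(rz)\,\big(p(b'+z)-p(b'-z)\big)\,dz.$$

The integrand is nonnegative. For $z\le c\sqrt\nu$ we have $z\le b/2$ and $rz\le1/2$, so the integrand is at least $cz/b$. The integral is therefore at least $c\nu/b$. ∎

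## References

- P. Awasthi, M.-F. Balcan and P. M. Long (2017). The power of localization for efficiently learning linear separators with noise. *Journal of the ACM* 63.
- P. L. Bartlett, M. I. Jordan and J. D. McAuliffe (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association* 101.
- S. Ben-David, D. Loker, N. Srebro and K. Sridharan (2012). Minimizing the misclassification error rate using a surrogate convex loss. *ICML*. arXiv:1206.6442.
- S. Boucheron, O. Bousquet and G. Lugosi (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.
- A. Daniely (2016). Complexity theoretic limitations on learning halfspaces. *STOC*.
- D. Davis and D. Drusvyatskiy (2019). Stochastic model-based minimization of weakly convex functions. *SIAM Journal on Optimization* 29.
- I. Diakonikolas, V. Kontonis, C. Tzamos and N. Zarifis (2020). Non-convex SGD learns halfspaces with adversarial label noise. *NeurIPS*. arXiv:2006.06742.
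- S. Frei, Y. Cao and Q. Gu (2021a). Agnostic learning of halfspaces with gradient descent via soft margins. *ICML*. arXiv:2010.00539.
- S. Frei, Y. Cao and Q. Gu (2021b). Provable generalization of SGD-trained neural networks of any width in the presence of adversarial label noise. *ICML*. arXiv:2101.01152.
- Z. Ji, K. Ahn, P. Awasthi, S. Kale and S. Karp (2022). Agnostic learnability of halfspaces via logistic loss. *ICML*. arXiv:2201.13419.
- A. R. Klivans, P. M. Long and A. K. Tang (2009). Baum's algorithm learns intersections of halfspaces with respect to log-concave distributions. *RANDOM*.
- L. Lovász and S. Vempala (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures & Algorithms* 30.
- A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum* 34.
- K. Talwar (2020). On the error resistance of hinge loss minimization. *NeurIPS*. arXiv:2012.00989.
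- Z. Zheng (2026). Proper agnostic learning of affine halfspaces under log-concave marginals. arXiv:2611.04344.
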